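# Scheduling Sparse-RS: Tight Bounds on What Decaying and Adaptive Swap Sizes Can Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the schedule of the sparse black-box attack $l_0$-RS matters. The attack perturbs $k$ of $d$ coordinates and, in each of $N$ queries, proposes to swap a random subset of them whose size decays over time. Its existing analysis covers only swaps of one coordinate. We first prove a speed limit which holds for every classifier, every adaptive schedule and every acceptance rule: the inclusion probabilities of the coordinates move by at most $10\sqrt{Nk/d}$ in $l_2$-norm. We then turn to arbitrary binary linear models. With $n=\min\{k,N\}$, the best schedule lowers the expected loss by at most $O(\sqrt{\log n})$ times as much as the best constant swap size, and on suitable weights a decaying schedule attains this factor. If the weights are unknown, matching the best constant size up to a constant factor takes $\Omega(n/\log n)$ times more queries with any fixed size, and $\Theta(\log n)$ times more with the best predetermined schedule. Finally, we give a self-adjusting rule which, given the desired decrease of the loss, has only constant overhead.

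## 1 Introduction

A sparse adversarial attack changes the decision of a classifier by modifying a few input coordinates. When only the scores of the classifier can be observed, a standard method is $l_0$-RS, the $l_0$-version of Sparse-RS (Croce et al. 2022). It keeps a set of $k$ perturbed coordinates, replaces a random fraction $\alpha$ of them, and accepts the change if the loss decreases. It remains a reference point for newer attacks with more elaborate proposals (Vo, Abbasnejad, and Ranasinghe 2024; Yan and Lau 2026).

The only tunable part of $l_0$-RS is the schedule by which $\alpha$ decays. Croce et al. (2022) motivate the decay by analogy with step sizes. In their ablation, small constant values cost queries and large ones cost success rate. Their theoretical result, however, concerns the constant value $\alpha=1/k$ on a linear model. It therefore does not say what the decay achieves, or whether another schedule could achieve much more.

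We answer both questions for a fixed budget of $N$ queries. A schedule can help in two ways: it may beat every constant value on one model, and it may spare the attacker the search for the right value. We quantify the two effects separately.

**Contributions.** Let $n=\min\{k,N\}$.

- **Speed limit.** On any classifier, no schedule moves the inclusion probabilities by more than $10\sqrt{Nk/d}$ in $l_2$-norm (Sec. 4).
- **Tuned schedules.** Over all linear models, the largest advantage of a schedule over the best constant swap size is a factor $\Theta(\sqrt{\log n})$ in the decrease of the loss (Sec. 5).
- **Universal schedules.** With $O(N\log n)$ queries, repeated halving is within a constant factor of every $N$-query schedule on every linear model. No predetermined schedule avoids the logarithm, and a constant size needs $\Omega(Nn/\log n)$ queries (Sec. 6).
- **Self-adjusting schedules.** A rule which reacts to the scores competes with the best constant size using $O(N)$ queries (Sec. 7).

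All proofs are in the appendix.

## 2 Random search on linear models

Let $U=\{1,\dots,d\}$, and assume throughout that $k\ge2$, $d\ge4k$ and $N\ge1$. For $w\in\mathbb R^d$ and $S\subseteq U$ write $w(S)=\sum_{i\in S}w_i$. As in Croce et al. (2022), a *linear model* is a binary linear classifier on binary features. Flipping the features in $M$ lowers its margin loss by $w(M)$, where $w=-\hat w_x$ in their notation. The attacker wants a set $M$ of size $k$ with large $w(M)$. We make no assumption on the signs or sizes of the weights.

Croce et al. (2022) show that single swaps find $k$ of the $m$ best coordinates in $O(dk\log k/(m-k))$ expected queries. Most other relevant theory concerns evolutionary algorithms, where the swap size corresponds to the mutation strength of an unbiased operator (Lehre and Witt 2012). For static operators, the time to reach the optimum of a linear function is known precisely (Witt 2013; Doerr, Janett, and Lengler 2023). Neumann, Pourhassan, and Witt (2021) treat a cardinality constraint.

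We use the fixed-budget viewpoint of Jansen and Zarges (2014), which Lengler and Spooner (2015) applied to linear functions at a static mutation rate. Dynamic strengths have been analyzed for particular weights. On OneMax they reduce the fixed-budget distance to the optimum by about 13% (Doerr, Doerr, and Yang 2020), and on BinVal they improve anytime performance (Kötzing and Sander 2026).

The nearest precedent is the work of Einarsson et al. (2019), who compare static, scheduled and adaptive mutation rates on unconstrained linear functions with an unknown number of relevant bits. There, static rates lose roughly a logarithmic factor in optimization time, while predetermined schedules are within a constant factor of adaptive rates. Our benchmark is tuned to each weight vector and each budget, and the resulting hierarchy is different: static sizes lose an almost linear factor, and predetermined schedules lose a logarithm. We know of no earlier counterpart of the speed limit or of the $\sqrt{\log n}$ law.

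## 3 Schedules and controllers

Alg. 1 describes the process in terms of the swap size $s=\alpha k$.

> **Algorithm 1: $l_0$-RS with a general schedule**
>
> 1. Draw a uniform $k$-subset $M_0$ of $U$.
> 2. For $t=1,\dots,N$:
>    - Choose $s_t\in\{1,\dots,k\}$.
>    - Draw independent uniform $s_t$-subsets $A\subseteq M_{t-1}$ and $B\subseteq U\setminus M_{t-1}$.
>    - Query $M'=(M_{t-1}\setminus A)\cup B$.
>    - Set $M_t=M'$ if the loss decreases, and $M_t=M_{t-1}$ otherwise.

A schedule is *predetermined* if the sequence $(s_t)$ is fixed before the run.

For upper bounds we allow more. A *controller* chooses $s_t$ from the whole history and its own randomness, accepts or rejects $M'$ by an arbitrary rule, and may skip steps. It may know the classifier. The only restriction is that, given the past, $A$ and $B$ are drawn as in Alg. 1. Pixel-based $l_0$-RS on a neural network is a controller, with the sampled colors counted as its own randomness.

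On a linear model, the *gain* of a run of length $T$ is $\mathbb E[w(M_T)-w(M_0)]$. We compare

$$G_{\rm const}(w,N)\le G_{\rm dec}(w,N)\le G_{\rm all}(w,N).$$

These are the best gains in $N$ steps of, respectively, constant schedules, nonincreasing predetermined schedules, and all controllers. Each is optimized with knowledge of $w$ and $N$.

We also use the set of swap sizes

$$\mathcal S=\{s\in\{1,2,4,\dots\}:\ k/(4N)\le s\le k/2\}.$$

Its extreme elements and its cardinality $\Lambda$ satisfy

$$\frac k4<s_{\max}\le\frac k2,\qquad n\le\frac{k}{s_{\min}}\le4n,\qquad \Lambda\le\log_2(4n). \tag{1}$$

The letters $c,C$ and the symbol $\lesssim$ refer to positive absolute constants.

## 4 A speed limit for every classifier

Initially each coordinate is perturbed with probability $k/d$. The first result bounds how quickly these probabilities can change.

**Theorem 4.1.** *For every controller, the vector $q$ with entries $q_i=\mathbb P(i\in M_N)-k/d$ satisfies*

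$$\|q\|_2\le10\sqrt{Nk/d}.$$

The proof (App. A) is a drift argument (He and Yao 2004), with a potential whose drift has the same bound for all swap sizes.

**Consequences.** For every set $S$ of $m$ coordinates, the Cauchy–Schwarz inequality gives

$$\mathbb E|M_N\cap S|\le\frac{km}{d}+10\sqrt{\frac{Nkm}{d}}.$$

Thus holding $j$ more members of $S$ than chance provides takes at least $j^2d/(100km)$ queries. The examples in App. D attain this order, so Theorem 4.1 is tight up to the constant.

Moreover, two independent runs on the same input share $k^2/d+\|q\|_2^2\le(k^2+100Nk)/d$ coordinates on average. Neither consequence assumes linearity.

## 5 Schedules tuned to the model

We next ask whether varying the swap size helps an attacker who already knows the best constant one.

**Theorem 5.1.**

*(a) Every linear model satisfies $G_{\rm all}(w,N)\le C\sqrt{\log(2n)}\;G_{\rm const}(w,N)$.*

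*(b) For all $k$ and $N$ there are $d$ and $w$ with $G_{\rm dec}(w,N)\ge c\sqrt{\log(2n)}\;G_{\rm const}(w,N)>0$. One can take $w_i=i^{-1/2}$ for $i\le n$ and $w_i=0$ otherwise.*

The proof is in App. C. Part (a) covers white-box controllers which may accept worse points. Part (b) uses only Alg. 1 with a predetermined decaying schedule. In particular, a mismatch between the swap size and the model is not the only reason why decay can help.

**Why decay helps.** Informally, a swap of size $s$ usually avoids a given set of about $k/s$ valuable coordinates. Once the attack holds many more than that, most proposals remove one of them and are rejected. Halving $s$ makes room for twice as many coordinates of lower weight, and those already found are largely kept.

A constant size therefore profits mainly from one scale of weights, while a decaying one can add up several. In the proofs, constant sizes are bounded by a weak $l_2$-norm of the weights and general schedules by the $l_2$-norm. For $w_i=i^{-1/2}$ these norms differ by a factor of order $\sqrt{\log n}$.

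## 6 Universal predetermined schedules

A black-box attacker cannot tune the schedule to $w$. The *halving schedule* runs through $\mathcal S$ in decreasing order and spends $N$ steps on each size. Giving equal effort to all dyadic scales is a familiar device in blind search (Dietzfelbinger et al. 2010). Here it competes with all controllers, including those which combine many scales.

**Theorem 6.1.** *The halving schedule takes at most $N\log_2(4n)$ steps and gains at least $c\,G_{\rm all}(w,N)$ on every linear model.*

The logarithm is necessary even against the weaker benchmark $G_{\rm const}$.

**Theorem 6.2.** *For every $c_0\in(0,1]$ there are $c_1,n_0>0$ with the following property. Let $n\ge n_0$ and $d=4kN$. Suppose that one predetermined schedule $s_1,\dots,s_T$ gains at least $c_0G_{\rm const}(w,N)$ for every $w$. Then, with $\theta=\max_ts_t/\min_ts_t$,*

$$T\ge c_1N\log n\qquad\text{and}\qquad T\ge c_1\frac{Nn}{\theta\log n}.$$

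The proofs are in App. C and App. D. Together the theorems show that decay lowers the worst-case overhead from $\Omega(n/\log n)$ to $\Theta(\log n)$.

To achieve this, the sizes must span almost the whole range of $\mathcal S$. The sizes used by Croce et al. (2022) span a factor of ten before rounding. As $n$ grows, their schedule is therefore subject to the same worst-case lower bound as a constant one.

## 7 A self-adjusting schedule

The logarithmic overhead disappears if the schedule reacts to the scores. Alg. 2 takes a parameter $g$ which sets the scale of the desired decrease of the loss. A natural choice is a multiple of the initial margin.

> **Algorithm 2: Backoff-RS** (input: $N$ and $g>0$)
>
> 1. Draw $M_0$ uniformly, and set $y_s=0$ for all $s\in\mathcal S$.
> 2. Repeat for $N\Lambda$ rounds:
>    - Draw $s$ uniformly from $\mathcal S$.
>    - With probability $\rho_s=\max\{1/(1+y_s),\ k/(4sN)\}$, make one step of Alg. 1 with size $s$. Otherwise make no query.
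>    - If that step lowered the loss by at least $gs/k$, and the total decrease before it was at most $g$, set $y_s\leftarrow y_s/2$.
>    - For every $s'\in\mathcal S$, set $y_{s'}\leftarrow y_{s'}+k/(s'N\Lambda)$.

A size which keeps failing is tried less often. Small sizes back off faster, since a useful small size has to succeed often.

Learning the mutation strength from past progress was proposed by Doerr, Doerr, and Yang (2016). Treating each option on the scale of its own rewards follows the idea of multi-scale bandits (Bubeck et al. 2019).

**Theorem 7.1.** *Backoff-RS makes at most $CN$ queries in expectation. On every linear model with $g\le c\,G_{\rm const}(w,N)$, its gain is at least $g/100$.*

The proof is in App. E. Thus, whenever some constant size gains a large enough multiple of $\gamma$ in $N$ queries, Backoff-RS with $g=100\gamma$ gains $\gamma$ in $O(N)$ queries.

No predetermined schedule has this property, even if it is told $\gamma$. Its run is invariant under positive scaling of $w$, so Theorem 6.2 applies to it.

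## 8 Conclusion

On linear models, the schedule of $l_0$-RS serves two purposes. Combining several scales of weights is worth up to a factor $\Theta(\sqrt{\log n})$ in gain. Protecting against the wrong swap size is worth much more, as Table 1 shows.

| Swap sizes, chosen without knowing $w$ | Queries |
|---|---|
| constant | $\Omega(Nn/\log n)$ |
| predetermined | $\Theta(N\log n)$ |
| self-adjusting | $O(N)$ in expectation |

*Table 1: Worst-case cost of a constant fraction of $G_{\rm const}(w,N)$, when the order of this value is given.*

Our guarantees concern the expected decrease of the loss rather than success rates. The constants are not optimized, and we have not tested Backoff-RS on neural networks. We leave open whether a black-box rule can match $G_{\rm dec}$ with constant overhead. On every classifier, an attack can exceed the speed limit only by giving up uniform proposals.

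# Appendix

## Organization of the appendix

- App. A: the speed limit, and a stronger bound for constant sizes.
- App. B: what slow progress implies about the weights.
- App. C: proofs of Theorems 5.1 and 6.1.
- App. D: proof of Theorem 6.2.
- App. E: proof of Theorem 7.1.

We write $x^\pm=\max\{\pm x,0\}$, $d'=d-k$ and $\bar v=v(U)/d$. Functions of vectors act entrywise. For a swap size $s$ we put $\beta=s/k+s/d'$, so that $s/k\le\beta\le4s/(3k)$.

We use two classical facts.

- The expectation of a continuous convex function of a sample sum is no larger for sampling without replacement than with replacement (Hoeffding 1963, Theorem 4).
- For independent uniform signs $\epsilon_r$, we have $\mathbb E|\sum_r\epsilon_ra_r|\ge\|a\|_2/\sqrt2$ (Khintchine's inequality; Szarek 1976).

## A The speed limit

**Lemma A.1.** *Let $S\subseteq U$, $\delta=|S|/d$, $J\ge0$ and $\Psi(M)=(|M\cap S|-4k\delta-J)^+$. For every $M$, a proposal $M'$ of size $s$ satisfies*

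$$\mathbb E\big(\Psi(M')-\Psi(M)\big)^+\le3s\delta\,e^{-sJ/(2k)}.$$

*The same bound with $s=k$ holds for $\mathbb E\Psi(M_0)$.*

*Proof.* Put $X=|M\cap S|$, $a=|A\cap S|$, $b=|B\cap S|$ and $r=(4k\delta+J-X)^+$. Since $x\le e^x-1$,

$$\big(\Psi(M')-\Psi(M)\big)^+\le(b-a-r)^+\le e^{-a-r}(e^b-1).$$

We have $\mathbb Eb\le4s\delta/3$ and $\mathbb Ea=sX/k$. Also $4(e-1)/3\le5/2$ and $1-1/e\ge5/8$. Comparison with binomial variables gives

$$\mathbb Ee^b-1\le e^{5s\delta/2}-1\le\tfrac52s\delta\,e^{5s\delta/2},\qquad \mathbb Ee^{-a-r}\le e^{-5s(X+r)/(8k)}.$$

The variables $a$ and $b$ are independent, and $X+r\ge4k\delta+J$. Hence the expectation is at most $\frac52s\delta e^{-5sJ/(8k)}$, which implies the claim.

For $M_0$, repeat the computation with $s=k$, $X=a=0$ and $b=|M_0\cap S|$. $\square$

**Proof of Theorem 4.1.** Fix $d,k,N$, and let $\gamma\sqrt{Nk/d}$ be the supremum of $\|q\|_2$ over all controllers. It is finite. A controller may skip all steps after time $t$, so for every controller, every $t\le N$ and every $f\in\mathbb R^d$,

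$$\mathbb Ef(M_t)\le k\bar f+\gamma\sqrt{Nk\,\overline{f^2}}. \tag{2}$$

The entries of $q$ sum to zero. Therefore $\gamma\sqrt{Nk}$ is the supremum of $\mathbb Ew(M_N)$ over all controllers and all $w$ with $\bar w=0$ and $\overline{w^2}=1$.

Fix such a $w$. Put $\lambda=\sqrt{k/N}$, so that $N\lambda=k/\lambda=\sqrt{Nk}$. Let $v$ be $w$ clipped to $[-\lambda,\lambda]$. Then $w\le v+(w-\lambda)^+$.

*Large entries.* For $h\ge\lambda$ define

$$S_h=\{i:w_i>h\},\qquad\delta(h)=\frac{|S_h|}{d},\qquad J(h)=\frac{5k}{\lambda}\,\overline{(w-h)^+}.$$

Let $\Psi_h$ be the potential of Lemma A.1 for $S_h$ and $J(h)$. Since $J'(h)=-(5k/\lambda)\delta(h)$ almost everywhere, every size $s$ satisfies

$$\int_\lambda^\infty3s\delta(h)e^{-sJ(h)/(2k)}\,dh\le\frac{3s\lambda}{5k}\int_0^\infty e^{-sJ/(2k)}\,dJ=\frac{6\lambda}5.$$

Apply this to the initial set and to each of the $N$ steps. Whatever sizes are chosen and whatever proposals are accepted,

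$$\mathbb E\int_\lambda^\infty\Psi_h(M_N)\,dh\le\tfrac65(N+1)\lambda\le2.4\sqrt{Nk}.$$

Moreover, $\int_\lambda^\infty J(h)\,dh\le5k/(2\lambda)=2.5\sqrt{Nk}$. Integrating $|M_N\cap S_h|\le4k\delta(h)+J(h)+\Psi_h(M_N)$ over $h\ge\lambda$ gives

$$\mathbb E\sum_{i\in M_N}(w_i-\lambda)^+\le4k\,\overline{(w-\lambda)^+}+4.9\sqrt{Nk}. \tag{3}$$

*Small entries.* Let $Y(M)=v(M)-k\bar v$. Given $M$ and $s$, we have $Y(M')=(1-\beta)Y(M)+\xi$, where $\xi$ is centered and

$$\mathbb E\xi^2=\operatorname{Var}v(A)+\operatorname{Var}v(B)\le\frac sk\Big(v^2(M)+\frac{4k}3\Big).$$

Since $(1-\beta)^2+\beta(2-\beta)=1$, Cauchy–Schwarz gives

$$Y(M')^2\le Y(M)^2+\frac{\xi^2}{\beta(2-\beta)}.$$

The right side also bounds $Y^2$ after a rejection. Writing $\beta=rs/k$ with $r\in[1,4/3]$, we have $\beta(2-\beta)\ge r(2-r)s/k\ge8s/(9k)$.

As $\overline{v^4}\le\lambda^2$, inequality (2) yields $\mathbb Ev^2(M_t)\le(1+\gamma)k$. Together with $\mathbb EY(M_0)^2\le k$, this gives

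$$\mathbb EY(M_N)^2\le k+\tfrac98Nk\big(1+\gamma+\tfrac43\big)\le Nk\,\frac{29+9\gamma}8. \tag{4}$$

*Combining the two parts.* Since $\bar w=0$, we have $\bar v\le\overline{(-w-\lambda)^+}$. Using $(x-\lambda)^+\le x^2/(4\lambda)$,

$$k\bar v+4k\,\overline{(w-\lambda)^+}\le4k\,\overline{(|w|-\lambda)^+}\le\frac k\lambda=\sqrt{Nk}.$$

Combine this with (3) and (4), and take the supremum over $w$ and the controller. We obtain $\gamma\le5.9+\sqrt{(29+9\gamma)/8}$, which fails for every $\gamma\ge10$. $\square$

Lemma A.1 also has a consequence for predetermined sizes $s_1,\dots,s_T$. Since $\mathbb E\Psi(M_0)\le k\delta$, every $J\ge0$ satisfies

$$\mathbb E|M_T\cap S|\le5k\delta+J+3\delta\sum_{t=1}^Ts_te^{-s_tJ/(2k)}. \tag{5}$$

**Lemma A.2.** *Let $v\ge0$ satisfy $|\{i:v_i>h\}|\le\kappa^2/h^2$ for all $h>0$. With a constant swap size and any acceptance rule,*

$$\mathbb Ev(M_N)\le5k\bar v+5\pi\kappa\sqrt{Nk/d}.$$

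*Proof.* In (5) put $x=Ns^2\delta/k$ and $J=(2k/s)\ln(1+x)$. As $x/(1+x)\le\ln(1+x)$,

$$\mathbb E|M_N\cap S|\le5k\delta+\frac{5k}s\ln\Big(1+\frac{Ns^2\delta}k\Big).$$

Apply this to $S=\{i:v_i>h\}$ and integrate over $h$, using $\int_0^\infty\ln(1+a^2/h^2)\,dh=\pi a$. $\square$

## B States of slow progress

Adding a constant to all weights changes neither the run nor the gain. In this section we assume $w(U)=0$ and fix $g>0$.

For a proposal of size $s$ from $M$, let $Z=w(B)-w(A)$. The expected gain of the step is $D_s(M)=\mathbb EZ^+$, and $\mathbb EZ=-\beta\,w(M)$. For $s\in\mathcal S$ put

$$u_s=gs/k,\qquad H_s=\{i:w_i>20u_s\}.$$

We call $M$ *$s$-slow* if $w(M)\le g$ and $D_s(M)<u_s/8$.

**Lemma B.1.** *If $M$ is $s$-slow, then:*

*(a) $w(H_s\cap M)\le2g$.*

*(b) $D_s(M)\ge\frac s{4d}\,w(H_s\setminus M)$ and $\mathbb P(Z\ge u_s)\ge\frac s{2d}\,|H_s\setminus M|$.*

*(c) $\langle w,z\rangle\le50g$ whenever $\|z\|_\infty\le k/d$ and $\|z\|_2^2\le k^2/(sd)$.*

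*Proof.* Write $u=u_s$, $G=w(M)$ and $V=U\setminus M$, so that $w(V)=-G$. From $\mathbb EZ\ge-4u/3$ and $\mathbb EZ^+<u/8$ we get

$$\mathbb EZ^-\le3u/2,\qquad\mathbb E|Z|\le2u. \tag{6}$$

(a) Suppose that $S\subseteq M$ has $|S|\le k/(2s)$ and $w(S)\ge2g$. The set $A$ avoids $S$ with probability at least $1/2$. Conditionally on this event, $Z$ has mean

$$\frac{s\,(w(S)-G)}{k-|S|}-\frac{sG}{d'}\ge u-\frac u3.$$

Hence $D_s(M)\ge u/3$, a contradiction. So every subset of $M$ with at most $k/(2s)$ elements has weight below $2g$.

Any $\lfloor k/(2s)\rfloor\ge k/(4s)$ elements of $H_s$ have weight above $5g$. Therefore $H_s\cap M$ has fewer elements than that, and (a) follows.

(b) Let $H=\{i\in V:w_i>6u\}$. We first show that $B$ rarely meets $H$. Take $S\subseteq H$ of size $\min\{|H|,\lfloor d'/(2s)\rfloor\}$. Put $\mu=s|S|/d'\le1/2$ and $\varphi=\mathbf 1\{B\cap S\ne\emptyset\}$.

The probability $\tau=\mathbb P(\varphi=1\mid i\in B)$ is the same for all $i\in V\setminus S$, and $\tau\le\mu$. Therefore

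$$\mathbb E[w(B)\varphi]=\frac s{d'}\big((1-\tau)w(S)-\tau G\big)\ge3u\mu-\frac{u\mu}3,\qquad\mathbb E[w(A)\varphi]\le u\mu.$$

It follows that $u/8>\mathbb E[Z\varphi]\ge5u\mu/3$, so $\mu<1/12$. The size $\lfloor d'/(2s)\rfloor$ would give $\mu\ge1/4$. Hence $S=H$.

By (6) and Markov's inequality, the event $E=\{B\cap H=\emptyset,\ Z\ge-4u\}$ has probability at least $1-\frac1{12}-\frac38>\frac12$.

Fix $i\in H_s\setminus M$. Given $(A,B)\in E$, replace any one element of $B$ by $i$. The new value of $Z$ is at least $w_i-10u\ge w_i/2$, so the new pair lies in

$$E_i=\{B\cap H=\{i\},\ Z\ge w_i/2\}.$$

Each pair in $E$ produces $s$ new pairs, and each new pair is produced at most $d'$ times. Thus $\mathbb P(E_i)\ge s/(2d)$. The events $E_i$ are disjoint, and summing over $i$ proves both inequalities.

(c) We start with a general estimate. Let $P\subseteq U$ have at least $2s$ elements, and let $Q$ be a uniform $s$-subset of $P$. Let $y\in[-1,1]^P$ satisfy $s\sum_{i\in P}y_i^2\le2|P|$. We claim that

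$$s\,|\operatorname{Cov}_P(w,y)|\le7\,\mathbb E|w(Q)-\mathbb Ew(Q)|, \tag{7}$$

where the covariance refers to a uniform element of $P$.

Draw distinct $i_1,i_1',\dots,i_s,i_s'$ uniformly from $P$. Put $a_r=w_{i_r}-w_{i'_r}$ and $b_r=y_{i_r}-y_{i'_r}$. The law of $a$ is invariant under sign changes of its entries. By Khintchine's inequality,

$$\mathbb E\|a\|_2\le\sqrt2\;\mathbb E\Big|\sum_ra_r\Big|\le2\sqrt2\;\mathbb E|w(Q)-\mathbb Ew(Q)|.$$

On the other hand, Cauchy–Schwarz and $b_r^2\le4$ give

$$\|a\|_2\ge\sum_r|a_rb_r|\Big(4+\sum_{r'\ne r}b_{r'}^2\Big)^{-1/2}.$$

The inner sum is empty if $s=1$. If $s\ge2$, its mean given the $r$-th pair is at most $4s\sum_{i\in P}y_i^2/(|P|-2)\le16$. By Jensen's inequality, $\mathbb E\|a\|_2\ge s\,\mathbb E|a_1b_1|/\sqrt{20}$. Finally, $\mathbb E[a_1b_1]=\frac{2|P|}{|P|-1}\operatorname{Cov}_P(w,y)$. This proves (7), since $\sqrt{40}<7$.

We now return to the slow state. As $A$ and $B$ are independent, the mean absolute deviations of $w(A)$ and $w(B)$ are both at most $\mathbb E|Z-\mathbb EZ|\le4u$. Also $s|G|/k\le|\mathbb EZ|\le2u$, so $|G|\le2g$.

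Apply (7) to $P=V$ with $y=(d/k)z$, and to $P=M$ with $y=\sqrt{d/k}\,z$. In both cases the conditions on $y$ follow from those on $z$. Since $\sum_{i\in P}w_iy_i\le|P|\,|\operatorname{Cov}_P(w,y)|+|G|$, we obtain

$$\sum_{i\in V}w_iz_i\le\frac kd\Big(\frac{28ud'}s+2g\Big)\le29g,\qquad\sum_{i\in M}w_iz_i\le\sqrt{\frac kd}\Big(\frac{28uk}s+2g\Big)\le15g.\qquad\square$$

The next lemma turns this information into upper bounds on the gain.

**Lemma B.2.** *Suppose that an $s_{\min}$-slow state exists, and let $F\subseteq H_{s_{\min}}$ satisfy $w(F)\le4g$. Put $I_{s_{\max}}=H_{s_{\max}}\setminus F$, and $I_s=H_s\setminus(H_{2s}\cup F)$ for the other $s\in\mathcal S$. Let $x_s=sN\,w(I_s)/(dg)$. Then*

$$G_{\rm all}(w,N)\lesssim g\Big(1+x_{s_{\max}}+\Big(\sum_sx_s\Big)^{1/2}\Big),\qquad G_{\rm const}(w,N)\lesssim g\Big(1+\max_sx_s\Big).$$

*Proof.* The gain of a controller is $\langle w,q\rangle$. Write $q=q^0+q^1$, where $q^0=\min\{q,k/d\}$ and $q^1\ge0$.

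We have $\|q^0\|_\infty\le k/d$. By Theorem 4.1 and (1),

$$\|q^0\|_2^2\le\min\Big\{\frac{100Nk}d,\frac{k^2}d\Big\}\le\frac{100k^2}{s_{\min}d}.$$

Lemma B.1(c), applied to $z=q^0/10$, gives $\langle w,q^0\rangle\le500g$.

We split $\langle w,q^1\rangle$ into four parts.

1. We have $\|q^1\|_1\le\min\{k,\ d\|q\|_2^2/(4k)\}\le25n$. So the coordinates outside $H_{s_{\min}}$ contribute at most $20u_{s_{\min}}\cdot25n\le500g$.
2. Since $q_i^1\le1$, the set $F$ contributes at most $4g$.
3. In each step a given coordinate is proposed with probability at most $k/d'$, so $q_i^1\le4Nk/(3d)$. By (1), $I_{s_{\max}}$ contributes at most $6gx_{s_{\max}}$.
4. What remains is $\langle v,q^1\rangle$, where $v$ equals $w$ on $\bigcup_{s<s_{\max}}I_s$ and is zero elsewhere.

For $s<s_{\max}$, the weights in $I_s$ lie in $(20u_s,40u_s]$. Hence

$$\|v\|_2^2\le\sum_s40u_s\,w(I_s)=\frac{40g^2d}{Nk}\sum_sx_s.$$

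Together with $\|q^1\|_2\le10\sqrt{Nk/d}$, this proves the first bound.

For a constant size we use $\langle v,q^1\rangle\le\mathbb Ev(M_N)$ instead. Put $x=\max_sx_s$. Then

$$k\bar v\le gx\sum_{s\in\mathcal S}\frac k{sN}\le8gx,\qquad|I_s|\le\frac{w(I_s)}{20u_s}\le\frac{dg^2x}{20Nk\,u_s^2}.$$

Summing the geometric series over the sizes with $40u_s>h$ gives $|\{i:v_i>h\}|\lesssim dg^2x/(Nkh^2)$. Lemma A.2 now yields $\mathbb Ev(M_N)\lesssim g(x+\sqrt x)$, which proves the second bound. $\square$

We also need to know that a run of small gain rarely reaches a large weight.

**Lemma B.3.** *Consider a run of $T$ rounds with the acceptance rule of Alg. 1 and gain $\Gamma$. Count a skipped step as size zero. Suppose that the conditional mean of $s_t$ given the past is at least a deterministic number $\sigma_t\ge0$, and that $\sum_t\sigma_t\ge k/4$. Then $\mathbb P(\max_tw(M_t)>g)\le5\Gamma/g$.*

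*Proof.* We have $D_s(M)\ge(\mathbb EZ)^+\ge(s/k)\,w(M)^-$, and $w(M_t)$ is nondecreasing. Summing over the rounds gives $\Gamma\ge\frac14\mathbb Ew(M_T)^-$. Since $\mathbb Ew(M_T)=\Gamma$, we get $\mathbb Ew(M_T)^+\le5\Gamma$. The claim follows from Markov's inequality. $\square$

## C Tuned schedules and the halving schedule

**Proof of Theorems 5.1(a) and 6.1.** Assume $w(U)=0$. For Theorem 5.1(a), let $\Gamma=G_{\rm const}(w,N)$. For Theorem 6.1, let $\Gamma$ be the gain of the halving schedule. Take any $g>100\Gamma$ and put

$$e_s=\min\{D_s(M):|M|=k,\ w(M)\le g\}.$$

Lemma B.3 applies to the halving schedule and to each constant size $s\in\mathcal S$, because $Ns\ge k/4$. So in each relevant run, $w(M_t)\le g$ holds throughout with probability at least $1/2$. Summing the expected gains of the steps gives, in the two cases respectively,

$$\frac N2\max_{s\in\mathcal S}e_s\le\Gamma\qquad\text{and}\qquad\frac N2\sum_{s\in\mathcal S}e_s\le\Gamma. \tag{8}$$

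In both cases $e_s<g/(50N)<u_s/8$, since $u_s\ge g/(4N)$. Thus a state $M^{(s)}$ attaining $e_s$ is $s$-slow.

The sets $H_s$ are nested. Let $F$ be the largest of them with weight at most $4g$, or $F=\emptyset$ if there is none. If $w(H_s)\le4g$, then $I_s$ is empty. Otherwise Lemma B.1(a) and (b) give

$$w(I_s)\le w(H_s)\le2\,w(H_s\setminus M^{(s)})\le8de_s/s.$$

Hence $x_s\le8Ne_s/g$ for all $s\in\mathcal S$. By (8), $\max_sx_s\le1$ in the first case and $\sum_sx_s\le1$ in the second.

Lemma B.2 now gives $G_{\rm all}(w,N)\lesssim g\sqrt\Lambda$ and $G_{\rm all}(w,N)\lesssim g$, respectively. Let $g$ decrease to $100\Gamma$ and use (1). $\square$

**Proof of Theorem 5.1(b).** For $n<4$ the claim follows from $G_{\rm dec}\ge G_{\rm const}$, so let $n\ge4$. Put

$$\ell=\lfloor\log_2\sqrt n\rfloor,\qquad T=\lfloor N/\ell\rfloor,\qquad\varepsilon=10^{-7},\qquad d=kT/\varepsilon.$$

We use the nonnegative weights of the statement without centering them. Since $\ell\le\sqrt n/2$, we have $T\ge\sqrt n$. Hence $k\bar w\le2k\sqrt n/d\le2\varepsilon$.

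*Constant sizes.* Lemma A.2 applies with $\kappa=1$. As $N\le2\ell T$,

$$G_{\rm const}(w,N)\le10\varepsilon+5\pi\sqrt{2\varepsilon\ell}. \tag{9}$$

*A decaying schedule.* In stage $r=0,\dots,\ell-1$, use the size $2^{-r}s_{\max}$ for $T$ steps. This is an integer, because $2^r\le\sqrt k/2\le k/4<s_{\max}$. Any remaining steps use the last size and can only add to the gain.

Fix a stage $r$. Put $h=2^{-r}$ and $f=\min\{w,h\}$. The size $s$ of this stage satisfies $kh/4<s\le kh/2$. The reciprocals of all sizes used up to the end of the stage sum to at most $2T/s\le8T/(kh)$.

For $y>0$, the set $S=\{i:w_i>y\}$ has density $\delta\le1/(dy^2)$. Using $e^{-x}\le x^{-2}$ in (5), we get for every time $t$ up to the end of the stage

$$\mathbb E|M_t\cap S|\le5k\delta+J+\frac{96\varepsilon}{hy^2J^2}.$$

Choose $J=(96\varepsilon/(hy^2))^{1/3}$ and integrate over $0<y<h$. This gives

$$\mathbb Ef(M_t)\le10\varepsilon+6(96\varepsilon)^{1/3}<\tfrac14.$$

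So each step of the stage starts from a state $M$ with $f(M)\le1/2$ with probability at least $1/2$.

Consider such a state. The event $w(A)>h/2$ implies $f(A)>h/2$, and $\mathbb Ef(A)=sf(M)/k\le h/4$. Hence $w(A)\le h/2$ with probability at least $1/2$.

The first $h^{-2}$ coordinates have weight at least $h$, and $M$ contains at most $f(M)/h\le h^{-2}/2$ of them. The number $b$ of these coordinates in $B$ therefore satisfies $\mathbb Eb\ge s/(2dh^2)\ge k/(8dh)$. When $w(A)\le h/2$, we have $Z^+\ge hb/2$. By independence of $A$ and $B$,

$$D_s(M)\ge\frac12\cdot\frac h2\cdot\frac k{8dh}=\frac k{32d}.$$

Summing over the $\ell T$ steps gives $G_{\rm dec}(w,N)\ge\ell Tk/(64d)=\varepsilon\ell/64$. Comparing with (9) completes the proof. $\square$

## D Lower bounds for predetermined schedules

**Proof of Theorem 6.2.** Put $a=c_0/256$, and take $n_0\ge4/a^2$. For each power of two $j$ with $1\le j\le an/2$, let $w^{(j)}$ be the indicator vector of a set $S$ of $j^2$ coordinates. Its density $\delta$ satisfies

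$$k\delta=\frac{j^2}{4N}\le\frac{aj}8.$$

*The benchmark.* Use the constant size $s=\lfloor k/j\rfloor\ge k/(2j)$. If $|M\cap S|\le j/2$, then $A$ avoids $S$ with probability at least $1/2$, and $|S\setminus M|\ge j^2/2$. Thus

$$D_s(M)\ge\frac{sj^2}{4d}\ge\frac j{32N}.$$

If $|M_N\cap S|\le j/2$ has probability at least $1/2$, then by monotonicity the same holds at all earlier times, and the gain is at least $j/64$. Otherwise the gain is at least $j/4-k\delta\ge j/8$. In either case,

$$G_{\rm const}(w^{(j)},N)\ge j/64.$$

Since $\sqrt{Nk|S|/d}=j/2$, this also shows that Theorem 4.1 is tight up to the constant.

*A condition on the schedule.* By assumption, the given schedule gains at least $4aj$ on $w^{(j)}$, so $\mathbb E|M_T\cap S|\ge4aj$. Apply (5) with $J=aj$, and note that $5k\delta\le aj$. With $y_{t,j}=s_tj/k$ we have $\delta s_t=jy_{t,j}/(4N)$, and we obtain

$$\sum_{t=1}^Ty_{t,j}\,e^{-ay_{t,j}/2}\ge2aN. \tag{10}$$

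*The first bound.* We have $ye^{-ay/2}\le2\int_{y/2}^ye^{-az/2}\,dz$. For fixed $t$, the terms in (10) therefore sum over all dyadic $j$ to at most $4/a$. There are at least $\log_2(an/2)\ge\frac12\log_2n$ admissible values of $j$. Summing (10) over them gives $T\ge\frac14a^2N\log_2n$.

*The second bound.* Put $R=T/N$. For $j=1$, inequality (10) gives $\max_ts_t/k\ge2a/R$. The largest admissible $j$ exceeds $an/4$. For this $j$, every $y_{t,j}$ is therefore at least $a^2n/(2\theta R)$.

Using $ye^{-ay/2}\le(4/a)e^{-ay/4}$ in (10), we get

$$R\,\ln\frac{2R}{a^2}\ge\frac{a^3n}{8\theta}.$$

If $R\ge n$, the claim is immediate. Otherwise $2R/a^2\le n^2$, and hence $R\ge a^3n/(16\theta\ln n)$. $\square$

## E Analysis of Backoff-RS

**Proof of Theorem 7.1.** Assume $w(U)=0$. Write $j_s=k/s$ and $\eta_s=j_s/(N\Lambda)\le4$. The total amount ever added to $y_s$ is $j_s$, so $y_s\le j_s$ throughout.

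Let $m_s$ be the number of times $y_s$ is halved. Each halving comes with a decrease of the loss of at least $u_s=g/j_s$, and $u_s\le g/2$. Before the last halving, the total decrease is at most $g$. Hence every run satisfies

$$\sum_{s\in\mathcal S}\frac{m_s}{j_s}\le\frac32. \tag{11}$$

*Number of queries.* Given the past, a round makes a query with probability $\Lambda^{-1}\sum_s\rho_s$. We bound $\rho_s$ by the sum of its two terms. Since $\sum_sj_s\le8N$, the terms $k/(4sN)$ contribute at most $2N$ over all rounds.

For the other terms, we track $\ln(1+y_s)$. A halving lowers it by less than $1$. If a round starts with the value $y$, the addition of $\eta_s$ raises it by at least $\eta_s/(5(1+y))$. Therefore

$$\frac1\Lambda\sum_{\text{rounds}}\frac1{1+y_s}\le5N\,\frac{\ln(1+j_s)+m_s}{j_s}.$$

The numbers $j_s\ge2$ form a geometric sequence. By (11), the sum of these bounds over $s$ is $O(N)$.

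*Gain.* Let $\Gamma$ be the gain. It suffices to show that $\Gamma<g/100$ implies $G_{\rm const}(w,N)\lesssim g$.

Call a round *good* if, at its start, the total decrease is at most $g$ and the state is $s$-slow for every $s\in\mathcal S$. A uniformly random round can fail to be good in three ways.

1. The total decrease exceeds $g$. By Markov's inequality, this has probability at most $\Gamma/g$.
2. The state has $w(M)>g$. Each round has conditional mean size at least $k/(4N)$, so Lemma B.3 bounds this probability by $5\Gamma/g$.
3. The state has $D_s(M)\ge u_s/8$ for some $s\in\mathcal S$. Such a round gains at least $\rho_su_s/(8\Lambda)\ge g/(32N\Lambda)$ in conditional expectation. So this has probability at most $32\Gamma/g$.

Thus a random round is good with probability at least $1/2$. Let $\nu$ be the law of its starting state, conditioned on the round being good.

Write $p_s(M)=\mathbb P(Z\ge u_s)$ for a proposal of size $s$. In a good round, $y_s$ is halved with conditional probability at least $p_s(M)/(\Lambda(1+y_s))$. A halving from the value $y$ removes $y/2$, and at most $j_s$ can be removed in total. With (11), and with $y_s$ evaluated just before each halving,

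$$\frac N2\,\mathbb E_\nu p_s\le\mathbb E\sum_{\text{good rounds}}\frac{p_s(M)}\Lambda\le\mathbb E\sum_{\text{halvings of }y_s}(1+y_s)\le\frac32j_s+2j_s.$$

Hence $\mathbb E_\nu p_s\le7j_s/N$.

For the largest size we have $j_{s_{\max}}<4$, so $\rho_{s_{\max}}\ge1/5$ in every round. This gives $\Gamma\ge\frac N{10}\mathbb E_\nu D_{s_{\max}}$, and thus $\mathbb E_\nu D_{s_{\max}}\le g/N$.

We apply Lemma B.2 with

$$F=\{i\in H_{s_{\min}}:\ \nu(i\in M)>1/2\}.$$

Lemma B.1(a) gives $w(F)\le2\,\mathbb E_\nu w(H_{s_{\min}}\cap M)\le4g$. Every element of $I_s$ lies outside $M$ with $\nu$-probability at least $1/2$. By Lemma B.1(b), for $s<s_{\max}$,

$$w(I_s)\le40u_s|I_s|\le80u_s\,\mathbb E_\nu|H_s\setminus M|\le\frac{160u_sd}s\,\mathbb E_\nu p_s\le\frac{1120\,dg}{sN}.$$

For $s=s_{\max}$, the same lemma gives

$$w(I_s)\le2\,\mathbb E_\nu w(H_s\setminus M)\le\frac{8d}s\,\mathbb E_\nu D_s\le\frac{8dg}{sN}.$$

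Thus $x_s\le1120$ for all $s\in\mathcal S$, and Lemma B.2 yields $G_{\rm const}(w,N)\lesssim g$. $\square$
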